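# Inverse Reinforcement Learning for Naïve Agents Is Tractable Only Under Exponential Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) tries to recover what an agent wants from what it does. For agents that discount non-exponentially, as people appear to, existing theory asks how much of the reward function is determined by the policy. We ask whether this information can be extracted efficiently. We answer this for the three Boltzmann models of Skalse and Abate and every positive discount function. For *resolute* and *sophisticated* agents, the compatible rewards form an explicit affine space, and IRL reduces to linear programming. For *naïve* agents, the same is true under exponential discounting. Under any other discount function, it is coNP-complete to decide whether a naïve agent's behaviour reveals a preference between two policies. It is also NP-complete to fit a bounded reward, or to fit one reward to two environments. For hyperbolic discounting, episodes of three steps suffice. Under a standard cryptographic assumption, the policy can determine a bounded reward uniquely while no efficient algorithm can guess, noticeably better than chance, whether a given outcome is the best possible or the worst. Finally, we show that naïve potential shaping extends to episodes of unbounded length, where it is non-unique and PPAD-hard to compute.

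## 1 Introduction

To learn a person's preferences with IRL, one needs a model of how preferences produce behaviour, and a way to invert that model. The usual models assume exponential discounting. People are often better described by hyperbolic discounting, under which a plan that looks best today may be abandoned tomorrow. An agent can respond to this in three ways. A resolute agent keeps to its first plan. A sophisticated agent predicts its later choices and plans around them. A naïve agent expects to keep to its plan, but makes a new one at each step.

Skalse and Abate (2024) give a Boltzmann model for each kind of agent. They show that naïve and sophisticated policies determine the reward up to two analogous forms of potential shaping. These transformations are defined implicitly, through their effect on a $Q$-function. This leaves open whether a learner can use the characterisation to work out what the data say about the agent's preferences.

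In this paper, we show that the two cases are very different. IRL for sophisticated and resolute agents is easy for every discount function. **Unless P = NP, IRL for naïve agents is tractable only if the discount function is exponential over the horizon of the environment.** This holds even though the naïve policy itself is easy to compute, and even if the learner knows the dynamics, the discount function and the exact policy. The reason is that a naïve agent's choices depend on plans that it does not carry out, and which therefore cannot be read off its policy.

This obstacle is separate from ambiguity, misspecification and lack of data. It persists when the model is correct, the reward is uniquely determined, and nearly linearly many episodes suffice to determine it. We also address two questions left open by Skalse and Abate: we characterise the ambiguity of the resolute model, and we extend potential shaping to episodes of unbounded length.

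### 1.1 Related Work

With exponential discounting, the rewards compatible with a policy are described by linear constraints (Ng and Russell 2000; Skalse et al. 2023). This remains true when rewards are bounded (Metelli, Lazzati, and Restelli 2023), or when several environments are combined (Cao, Cohen, and Szpruch 2021). Armstrong and Mindermann (2018) show that preferences cannot be identified if the agent's planner is unknown. In our setting the planner is known.

The distinction between naïve and sophisticated agents goes back to Strotz (1955); see also O'Donoghue and Rabin (1999). Evans, Stuhlmüller, and Goodman (2016), Shah et al. (2019), and Chan, Critch, and Dragan (2021) study reward inference for biased agents. In econometrics, identification under present bias is studied by Fang and Wang (2015), Abbring and Daljord (2020), and Abbring, Daljord, and Iskhakov (2025). Rawat and Rust (2026) survey the connections between the two fields. To our knowledge, the complexity of reward inference for time-inconsistent agents has not been classified before.

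The closest hardness results concern *motivating* a naïve agent in the graph model of Kleinberg and Oren (2014). Tang et al. (2017) and Albers and Kraft (2019) show that it is NP-hard to find cheap incentives that bring the agent to a goal. There, the designer searches over the agent's behaviour. Here, the behaviour is given at every state, which makes the problem linear for the other two kinds of agent. Demuynck (2010) and de Clippel and Rozen (2021) study the difficulty of testing static theories of bounded rationality.

## 2 Preliminaries

In this section, we fix our notation and state the problems that we classify.

### 2.1 Reinforcement Learning

An *environment* has a finite set of states $\mathcal S$, a finite set of actions at each state, a terminal state $s_\top$, a transition function $\tau$, and an initial distribution $\mu_0$. It has *horizon* $H$ if every trajectory contains at most $H$ actions. Environments have finite horizon except in Section 4.

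A *reward* assigns a number $R(s,a)$ to each state–action pair. Within one environment this loses no generality, since a reward $R(s,a,s')$ matters only through its expectation. We call a reward *bounded* if its values lie in $[0,1]$.

A *discount function* is a map $d:\mathbb N\to(0,1]$ with $d(0)=1$. We take its values to be rational, and write $\gamma=d(1)$. If $d$ is not exponential, we set

$$m=\min\{t: d(t)\neq\gamma^t\}\ge2 .$$

Both *hyperbolic* discounting, $d(t)=1/(1+kt)$ with $k>0$, and *quasi-hyperbolic* discounting, $d(t)=b\delta^t$ for $t\geq1$ with $b<1$, have $m=2$.

The value of a policy is $\mathcal J(\pi)=\mathbb E_\pi\sum_t d(t)R(s_t,a_t)$, with $s_0\sim\mu_0$. Let $V_t(s)$ be the largest expected return obtainable from $s$ when discounting starts at time $t$. Then $V_t(s_\top)=0$, and

$$Q_t(s,a)=d(t)R(s,a)+\mathbb E_{S'\sim\tau(s,a)}V_{t+1}(S'),\qquad V_t(s)=\max_aQ_t(s,a).\tag{1}$$

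For a stationary policy $\sigma$, let $P_\sigma$ be the substochastic transition matrix that it induces on state–action pairs. Its $Q$-function is

$$Q^\sigma=D_\sigma R,\qquad D_\sigma=\sum_{t\ge0}d(t)P_\sigma^t .$$

We write $x_+=\max(x,0)$, and $\|\cdot\|$ denotes the maximum norm.

### 2.2 Behavioural Models

Each model of Skalse and Abate (2024) chooses actions with probability proportional to $\exp(\beta Q)$, for a fixed rational $\beta>0$.

- The **Boltzmann-naïve** agent uses $Q^{\mathrm N}=Q_0$ at every step.
- The **Boltzmann-resolute** agent uses $Q_t$ at time $t$.
- The **Boltzmann-sophisticated** agent uses $Q^{\mathrm S}=Q^\sigma$, where $\sigma$ is *canonical*, meaning that $\sigma(s)$ is uniform on $\operatorname{argmax}_aQ^\sigma(s,a)$ for every $s$. By backward induction, there is exactly one canonical policy.

Their displayed definition of the resolute $Q$-function omits the factor $d(t)$ on the immediate reward. We include it, so that greedy policies maximise the initial preferences. This does not affect the other two models.

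A policy is given to the learner by its *logits* $L$, where $\pi(a\mid s)\propto\exp(\beta L(s,a))$ and $\max_aL(s,a)=0$. A reward is *compatible* with the policy if $Q(s,a)-L(s,a)$ does not depend on $a$. For resolute agents, the learner is given logits $L_t(s,a)$ at each pair $(s,t)$ reachable from $\mu_0$. Inputs are rational unless stated otherwise.

### 2.3 Inference Problems

In one environment, it is trivial to find *some* reward compatible with a naïve policy. The choice $R=L$ works for every $d$, because it makes every $V_t$ zero. To learn anything about the agent, we must either reason about all compatible rewards or add information that narrows them down. The first problem below does the former, and the other two add standard kinds of information.

**Definition 1.** For a given behavioural model, we consider three decision problems.

- **Preference.** Given an environment, an observed policy, and two stationary deterministic policies $\pi_1,\pi_2$, does every compatible reward satisfy $\mathcal J(\pi_1)\ge\mathcal J(\pi_2)$?
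- **Bounded Fit.** Given an environment and an observed policy, is some bounded reward compatible?
- **Joint Fit.** Given two environments with the same states and actions, and an observed policy in each, is some reward compatible with both?

In Preference and Joint Fit, the reward is unrestricted.

## 3 The Complexity of IRL for General Discounting

We begin with an example of what is special about naïve agents.

**Example 1.** Let $d(t)=1/(1+t)$. At a state $g$, the agent can act *now* for reward $\rho$, or *later* for reward $y$ one step afterwards. Suppose that it picks each option equally often. Then $\rho=y/2$, and its behaviour at $g$ says nothing more about $y$. One step before reaching $g$, however, it values the two options at $y/4$ and $y/3$. It plans to act now if $y<0$, and later if $y>0$. Its earlier choices therefore depend on $V_1(g)=\max(y/4,\,y/3)$, and its behaviour at $g$ does not show which term attains the maximum. ∎

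Our main result says that every departure from exponential discounting creates such hidden maxima, and that they make inference hard.

**Theorem 1 (Dichotomy).** *Fix a discount function $d$ and a horizon $H$.*

1. *For Boltzmann-resolute and Boltzmann-sophisticated agents, all three problems are in P.*
2. *For Boltzmann-naïve agents, all three problems are in P if $d(t)=\gamma^t$ for all $t<H$.*
3. *Otherwise, for Boltzmann-naïve agents, Preference is coNP-complete, and Bounded Fit and Joint Fit are NP-complete.*

The proofs of all our results are in the appendix. The hard instances have horizon $m+1$ and at most four actions per state. For Preference, two actions and deterministic transitions suffice. The algorithms in parts 1 and 2 remain polynomial if $H$ and the values of $d$ are part of the input.

### 3.1 Exact Characterisation

The dichotomy reflects the shape of the set of compatible rewards. In the tractable cases, this set is an affine space. Below, potentials are zero at $s_\top$, and $S'\sim\tau(s,a)$.

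**Theorem 2.** *Consider an environment of horizon $H$.*

1. *$R$ is compatible with a Boltzmann-sophisticated policy if and only if*
$$R=D_\sigma^{-1}(L+\Phi)$$
*for some $\Phi:\mathcal S\to\mathbb R$, where $\sigma(s)$ is uniform on $\operatorname{argmax}_aL(s,a)$.*
2. *$R$ is compatible with a Boltzmann-resolute policy if and only if there are potentials $\Phi_t$ such that, for all observed $(s,t)$ and all $a$,*
$$d(t)R(s,a)=L_t(s,a)+\Phi_t(s)-\mathbb E\,\Phi_{t+1}(S').$$
3. *If $d(t)=\gamma^t$ for $t<H$, then $R$ is compatible with a Boltzmann-naïve policy if and only if $R(s,a)=L(s,a)+\Phi(s)-\gamma\,\mathbb E\,\Phi(S')$ for some $\Phi$.*

Part 3 is ordinary potential shaping (Ng, Harada, and Russell 1999; Skalse et al. 2023). Part 1 gives a closed form for sophisticated potential shaping. It uses the idea of Hotz and Miller (1993) that continuation values become linear once future choices are read from the data.

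Part 2 holds for any set of observed pairs that is closed under transitions, including the set of all pairs. It answers the question that Skalse and Abate raise about resolute agents. A time-dependent potential can be realised by a change of reward exactly when $(\Phi_t(s)-\mathbb E\,\Phi_{t+1}(S'))/d(t)$ is independent of $t$ for each $(s,a)$.

In all these cases, the compatible bounded rewards form a convex polytope. For naïve agents, they can have any polyhedral shape.

**Theorem 3 (Universality).** *Let $d$ be non-exponential, and let $X\subseteq[0,1]^n$ be a finite union of rational polytopes. There are an environment of horizon $m+1$ and a Boltzmann-naïve policy for which projection onto $n$ coordinates of the reward maps the set of compatible bounded rewards homeomorphically onto $X$.*

### 3.2 Identifiable Rewards and Approximate Inference

One might hope that the difficulty disappears when the reward is identifiable. It does not.

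**Theorem 4 (Hidden preferences).** *Let $d$ be non-exponential. Consider Boltzmann-naïve policies, in environments of horizon $m+1$, that are compatible with exactly one bounded reward $R$.*

1. *Unless NP = RP, no randomised polynomial-time algorithm returns, with probability at least $2/3$ on every such input, an estimate $\hat R$ with $\|\hat R-R\|<1/2$.*
2. *Suppose that one-way permutations exist. Then there are polynomial-time constructible environments $M_n$, each with a marked pair $(s^*,a^*)$, and a polynomial-time samplable distribution of such rewards, with $R(s^*,a^*)\in\{0,1\}$. Given $M_n$ and the exact policy, every randomised polynomial-time algorithm guesses $R(s^*,a^*)$ correctly with probability at most $1/2+n^{-\omega(1)}$.*

Part 1 is tight, since the constant estimate $1/2$ has error at most $1/2$. Part 2 shows that the hardness holds on average for a suitable prior over rewards. In that construction, the hidden value decides which of two actions the agent would like to commit to in advance. An efficient assistant can thus only guess which commitment would help.

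The obstacle is not statistical. In these instances, $O(|\mathcal S|\log|\mathcal S|)$ episodes determine the reward with high probability.

One might instead settle for any reward that roughly explains the data. This is also hard, and it remains hard for the *soft naïve* model, in which the maximum in (1) is replaced by

$$V_t(s)=\frac{d(t)}\beta\log\sum_a\exp\Big(\frac{\beta\,Q_t(s,a)}{d(t)}\Big).$$

For exponential $d$, this is the maximum causal entropy model. For quasi-hyperbolic $d$, it is the naïve dynamic logit model of econometrics.

**Theorem 5.** *Let $d$ be non-exponential, and consider the Boltzmann-naïve or the soft naïve model. There is a constant $\epsilon>0$, depending only on $d$ and $\beta$, such that no randomised polynomial-time algorithm solves the following problem with probability at least $2/3$, unless NP = RP.*

*The input is an environment of horizon $m+1$ and the policy of an unknown bounded reward, to any requested precision. The task is to find a bounded reward whose distribution over episodes is within total variation distance $\epsilon$ of the observed one.*

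By Pinsker's inequality, it is therefore hard to come within a fixed constant of the maximum expected log-likelihood per episode.

## 4 Episodes of Unbounded Length

An environment is *unbounded episodic* if every policy terminates almost surely from every state. Skalse and Abate prove that potential shaping exists for every potential when the horizon is finite, and ask for an extension to this larger class. Their backward induction does not apply when there are cycles. The conclusion nevertheless holds for all non-increasing discount functions.

**Theorem 6.** *Let $d$ be non-increasing, let the environment be unbounded episodic, and let $Q$ be any function on state–action pairs. Then some reward has $Q^{\mathrm N}=Q$. Exactly one reward has a canonical policy $\sigma$ with $Q^\sigma=Q$.*

Taking $Q=Q_{\text{old}}-\Phi$ gives potential shaping with any $\Phi$. For sophisticated agents, the formula of Theorem 2 remains valid, if compatibility means compatibility under some canonical policy. For naïve agents, even knowledge of the whole $Q$-function is no longer enough.

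**Theorem 7.** *Fix any hyperbolic discount function.*

1. *For each $n$, there are an unbounded episodic environment with $2n+1$ states and a function $Q$ such that exactly $3^n$ rewards have $Q^{\mathrm N}=Q$.*
2. *There is a constant $\epsilon>0$ such that, given an unbounded episodic environment and a function $Q$, it is PPAD-hard to find a reward with $\|Q^{\mathrm N}-Q\|\le\epsilon$.*

Every $Q$ has the form $Q^{\mathrm N}_{R}-\Phi$, with $R=Q-\max_aQ$ and $\Phi=-\max_aQ$. Part 2 therefore shows that applying a given naïve potential shaping to a given reward is PPAD-hard.

## 5 Discussion and Further Work

We have classified three basic IRL problems for resolute, sophisticated and naïve agents. Inference is easy when the agent's expectations about its own conduct can be read from its behaviour. For a naïve agent, any departure from exponential discounting breaks this link and makes inference hard. An identifiability theorem for such agents therefore does not by itself show that their preferences can be learnt.

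Our lower bounds use specially constructed environments. They rule out general algorithms, but leave room for methods that exploit structure, or that ask the agent to commit to a plan and so make the plan visible. We have not optimised the constant in Theorem 5. We have also assumed that $d$ is positive, which excludes bounded planning. It would be useful to extend the classification to that case, and to partially naïve agents.

## Appendix: Proofs

### A.1 Core Lemmas

In this subsection $d$ is non-exponential, and we write

$$f=d(m),\qquad \kappa=f-\gamma^m\neq0 .$$

We specify policies by the *gaps* between their logits. A *track* $w$ is a path $w^1\to\dots\to w^m\to s_\top$ whose transitions do not depend on the action. Its *payoff* is $y(w)=\max_aR(w^m,a)$.

**Lemma 1.** *Suppose that each successor of $(g,a)$ is either $s_\top$ or the second state of a track. Let $Y$ be the expected payoff of the track entered, counting $s_\top$ as $0$. Then, for every reward,*

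$$Q_1(g,a)=\gamma\,Q_0(g,a)+\kappa Y .$$

*Proof.* Let $r_0=R(g,a)$. For $1\le j<m$, let $r_j$ be the expectation of the best reward available $j$ steps later, so that $r_{m-1}=Y$. Then $Q_t(g,a)=\sum_{j<m}d(t+j)r_j$. The difference $d(j+1)-\gamma d(j)$ is $0$ for $j<m-1$, and $\kappa$ for $j=m-1$. ∎

**Lemma 2.** *Let $\Sigma$ be a finite system of rational equations*

$$\sum_i\big(a_ix_i+b_i|x_i|\big)=c$$

*in variables $x\in[-1,1]^n$. One can construct, in polynomial time, an environment of horizon $m+1$ with at most four actions per state, and logits $L$, with the following properties.*

1. *There is an injective affine map $x\mapsto R_x$ that takes the solutions of $\Sigma$ onto the bounded rewards compatible with $L$ in the Boltzmann-naïve model.*
2. *For each $i$, one fixed coordinate of $R_x$ equals $(x_i+1)/2$.*
3. *The environment and the map $x\mapsto R_x$ do not depend on the right-hand sides $c$.*

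*Proof.* The environment will have layers $0,\dots,m$. Each transition moves to the next layer, and layer $m$ leads to $s_\top$. Adding a constant to all rewards therefore does not change the policy. We work with rewards in $[-1,0]$, and add $1$ at the end. The initial distribution is uniform over all states.

*Pins.* To *pin* an action, add a twin action with the same transitions and a logit that is lower by $1$. A reward in $[-1,0]$ matches this gap exactly when the pinned action has reward $0$ and its twin has reward $-1$. The twin then never attains a maximum in (1).

*Tracks.* The track state $w^j$ lies in layer $j$. Each of $w^1,\dots,w^{m-1}$ has one pinned action, so that

$$V_1(w^1)=f\,y(w).$$

A *null track* also has one pinned action at $w^m$, so all its values are zero. For each variable we add two tracks $z_i$ and $o_i$, whose last states have a single unpinned action. Any transition probability not assigned below leads to a fresh null track, entered in the next layer.

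*Gates.* For each variable, add a state $g_i$ in layer $1$. Its action *now* leads to a null track. Its action *later* is pinned, and leads to $z_i^2$ with probability $\gamma f$ and to $o_i^2$ with probability $\gamma(1-f)/2$. These probabilities sum to at most $1$. Set

$$L(g_i,\textit{now})-L(g_i,\textit{later})=-\kappa/2 .$$

*Tests.* Any linear equation $\sum_v\lambda_vV_1(v)=c'$ over states $v$ of layer $1$ can be imposed as follows. Rescale it so that $\sum_v|\lambda_v|\le1$, and add a state in layer $0$ with two pinned actions. The first leads to $v$ with probability $(\lambda_v)_+$, and the second with probability $(-\lambda_v)_+$. Their $Q_0$-values differ by $\sum_v\lambda_vV_1(v)$, so we set their logit gap to $c'$.

For each $i$, add the test $V_1(o_i^1)=-f$, which forces $y(o_i)=-1$. Define $x_i=2y(z_i)+1\in[-1,1]$. The expected payoff of *later* is then

$$Y=\gamma f\,\frac{x_i-1}2-\gamma\,\frac{1-f}2=\frac\gamma2(fx_i-1).$$

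Since $Q_0(g_i,\textit{later})=\gamma^{m-1}Y$, the gap at $g_i$ is matched exactly when

$$R(g_i,\textit{now})=\gamma^{m-1}Y-\frac\kappa2=\frac f2(\gamma^mx_i-1).\tag{2}$$

This lies in $[-1,0]$ for every $x_i\in[-1,1]$. It follows that

$$Q_1(g_i,\textit{now})=\frac{\gamma f}2(\gamma^mx_i-1),\qquad Q_1(g_i,\textit{later})=\frac{\gamma f}2(fx_i-1).\tag{3}$$

Taking the maximum gives

$$V_1(g_i)=\frac{\gamma f}4\Big((f+\gamma^m)x_i+|\kappa|\,|x_i|-2\Big).$$

We also have $V_1(z_i^1)=f(x_i-1)/2$. Since $\kappa\ne0$, both $x_i$ and $|x_i|$ are fixed affine combinations of $V_1(z_i^1)$ and $V_1(g_i)$. Each equation of $\Sigma$ can therefore be imposed by one further test.

Every compatible reward now gives a solution $x$, and is determined by it through the pins, the payoffs and (2). Conversely, for any solution $x$, these formulas define a reward in $[-1,0]$ that matches every gap. The right-hand sides of $\Sigma$ enter only through the logits of the tests. ∎

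For a formula $\varphi$ in 3-CNF, let $\Sigma_\varphi$ be the system

$$|x_i|=1\ \text{ for each variable},\qquad \ell_1+\ell_2+\ell_3-3u_C=1\ \text{ for each clause }C.\tag{4}$$

Here the $\ell_j$ are the literals of $C$, written as $\pm x_i$, and $u_C\in[-1,1]$ is a new variable. The clause equation can be solved for $u_C$ exactly when $\ell_1+\ell_2+\ell_3\ge-2$, that is, when some literal equals $1$. Hence the solutions of $\Sigma_\varphi$ correspond bijectively to the satisfying assignments of $\varphi$.

### A.2 Exact Characterisation

**Proof of Theorem 2.** *Part 1.* If $Q^{\mathrm S}=L+\Phi$, then $Q^{\mathrm S}$ and $L$ have the same maximisers. The canonical policy is thus $\sigma$, and $D_\sigma R=L+\Phi$. Conversely, if $D_\sigma R=L+\Phi$, then $\sigma$ is canonical for $R$, so $Q^{\mathrm S}=L+\Phi$. The matrix $D_\sigma$ is invertible because $P_\sigma$ is nilpotent and $d(0)=1$.

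*Part 2.* If $R$ is compatible, then $Q_t=L_t+V_t$, because $\max_aL_t=0$. By (1), the stated equation holds with $\Phi_t=V_t$. Conversely, suppose that it holds. We show that $V_t(s)=\Phi_t(s)$ at every observed pair, by induction on the length of the longest trajectory from $s$. If this is true at the successors of $(s,t)$, then (1) gives $Q_t(s,a)=L_t(s,a)+\Phi_t(s)$. Maximising over $a$ completes the induction, and the same identity shows that $R$ is compatible.

*Part 3.* Here $Q_0$ is the unique solution of the Bellman optimality equation with discount $\gamma$. Substituting $L+\Phi$ into that equation gives the claim. ∎

**Proof of Theorem 3.** Write $2X-\mathbf 1=\bigcup_j\{x:\ell_{ji}(x)\le0\text{ for all }i\}$, with rational affine functions $\ell_{ji}$. This is the zero set of

$$F(x)=\min_j\max\big(0,\max_i\ell_{ji}(x)\big).$$

Evaluate $F$ by a sequence of binary maxima and minima. For an operation with inputs $u,v$, add a variable $w$ and the equation $Mw=u-v$, where $M$ is a positive integer that bounds $|u-v|$ on the cube. The output is $(u+v\pm M|w|)/2$. Inductively, every output is an affine combination of variables and their absolute values. Finally, add the equation $F=0$.

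The solution set is the graph of a continuous function on $2X-\mathbf 1$. Lemma 2 now gives the result. ∎

### A.3 The Dichotomy

**Proof of Theorem 1.**

*Upper bounds.* In parts 1 and 2, Theorem 2 describes the compatible rewards by a linear system of polynomial size. Since $\mathcal J(\pi)$ is linear in $R$, each problem is a linear program.

For naïve agents in general, setting $V_H=0$ in (1) does not change $Q_0$. Guess a maximising action for each state, each $t<H$ and each environment. Given the guess, (1) and compatibility become linear equations and inequalities in $R$ and the $V_t$. We may add either the bounds on $R$ or the condition $\mathcal J(\pi_1)<\mathcal J(\pi_2)$, and check feasibility in polynomial time. Thus both Fit problems are in NP, and Preference is in coNP.

For the lower bounds, the hypothesis of part 3 gives $m+1\le H$.

*Bounded Fit.* Apply Lemma 2 to $\Sigma_\varphi$.

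*Preference.* We reduce from the problem of deciding whether every cut of a graph has at most $K$ edges, which is coNP-complete (Garey, Johnson, and Stockmeyer 1976). Cut problems are used in a similar way for shallow ReLU networks by Froese, Grillo, and Skutella (2025).

Let $E$ be the edge set. Add a track $z_v$, with one action per state, for each vertex $v$ and for an extra index $0$. Write $y_v=y(z_v)$ and $x_v=y_v-y_0$.

A *term* is a function $(y_u-y_v+c)_+$. To represent it, add a state $g$ with actions $1$ and $0$, whose logit gap is $|\kappa|c/\gamma$. If $\kappa>0$, these actions lead to $z_u^2$ and $z_v^2$ respectively. If $\kappa<0$, swap the destinations. By Lemma 1, every compatible reward has

$$Q_1(g,1)-Q_1(g,0)=|\kappa|(y_u-y_v+c).$$

Also add an initial state $e$ with two actions of equal logit: *enter*, which leads to $g$, and *quit*, which terminates. Compatibility at $e$ means that $R(e,\textit{quit})=R(e,\textit{enter})+V_1(g)$. The return of entering and then taking action $0$, minus the return of quitting, is therefore

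$$Q_1(g,0)-V_1(g)=-|\kappa|\,(y_u-y_v+c)_+ .$$

For each edge $uv$, represent two terms of type A,

$$(x_u-x_v)_+,\quad(x_v-x_u)_+,$$

and four terms of type B,

$$(x_u-1)_+,\quad(-x_u)_+,\quad(x_v-1)_+,\quad(-x_v)_+ .$$

Let $\pi_1$ enter exactly for the terms of type A, and $\pi_2$ exactly for those of type B. Both take action $0$ at every $g$. Add one more initial state with two terminating actions and logit gap $|\kappa|K$, where $\pi_1$ takes the better action and $\pi_2$ the worse. With $\mu_0$ uniform on the initial states,

$$\mathcal J(\pi_1)-\mathcal J(\pi_2)=\frac{|\kappa|\,(K-F(x))}{6|E|+1},$$

where

$$F(x)=\sum_{uv\in E}\Big(|x_u-x_v|-\operatorname{dist}(x_u,[0,1])-\operatorname{dist}(x_v,[0,1])\Big).$$

Every real vector $x$ arises from a compatible reward. Indeed, we can choose the track rewards freely, and then match the gaps at each $g$ and each initial state using that state's own rewards.

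By the triangle inequality, projecting $x$ onto the unit cube does not decrease $F$. On the cube, $F$ is convex, and at each corner it is the size of the corresponding cut. So $\max F$ is the size of a maximum cut, which completes the reduction.

*Joint Fit.* Superscripts on $V$ will indicate the environment, and unassigned probability leads to $s_\top$. For each real variable $x_i$, add two tracks $z_i,\bar z_i$ with one action per state, and a state $g_i$ with actions $0$ and $1$. Action $0$ terminates. Action $1$ leads to $z_i^2$ in the first environment, and to $\bar z_i^2$ in the second. The gap $L(g_i,1)-L(g_i,0)$ is $0$ in the first environment, and $-\gamma^{m-1}/f$ in the second.

We can impose any equation

$$\sum_v\lambda^1_vV^1_1(v)-\sum_v\lambda^2_vV^2_1(v)=c,$$

where $v$ ranges over the $g_i$ and the last states of tracks. After rescaling, add a state whose two actions lead to $v$ with probabilities $(\lambda_v^j)_+$ and $(-\lambda_v^j)_+$ in environment $j$. Give it logit gap $c$ in the first environment and $0$ in the second. The difference between its two rewards is the same in both environments. It can be chosen to match both gaps exactly when the equation holds.

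Since $V_1(w^m)=\gamma y(w)$, we can impose $y(z_i)-y(\bar z_i)=1/f$. Put $x_i=\kappa y(z_i)$. By Lemma 1, the difference $Q_1(g_i,1)-Q_1(g_i,0)$ equals $x_i$ in the first environment. In the second, it equals $x_i-(\gamma^m+\kappa)/f=x_i-1$. As $Q_1(g_i,0)$ is the same in both,

$$V_1^1(g_i)-V_1^2(g_i)=(x_i)_+-(x_i-1)_+=:\operatorname{clip}(x_i).$$

Every real value of $x_i$ is attainable. To see this, set the track rewards before the last state to zero, and put $R(g_i,0)=0$ and $R(g_i,1)=-\gamma^{m-1}y(z_i)$. This matches both gaps at $g_i$.

We can therefore encode any linear system in the $x_i$ and $\operatorname{clip}(x_i)$. The equation $2\operatorname{clip}(x)-x=1$ has exactly the solutions $\pm1$. For literals in $\{\pm1\}$, the equation

$$\ell_1+\ell_2+\ell_3=4\operatorname{clip}(u_C)-1$$

is solvable exactly when some literal is $1$. This encodes 3-SAT. ∎

### A.4 Identifiable Rewards and Approximate Inference

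**Proof of Theorem 4.** *Part 1.* Suppose that $\varphi$ has exactly one satisfying assignment. Lemma 2, applied to $\Sigma_\varphi$, gives exactly one compatible bounded reward, and the truth values appear among its coordinates as zeros and ones. An estimate with error below $1/2$ reveals them. A randomised polynomial-time algorithm that solves uniquely satisfiable 3-CNF formulas implies NP = RP (Valiant and Vazirani 1986).

*Part 2.* By Goldreich and Levin (1989), the assumption gives a polynomial-time permutation $\psi$ of $\{0,1\}^{2n}$ and a polynomial-time bit $h$ with the following property. For uniform $w$, no randomised polynomial-time algorithm predicts $h(w)$ from $\psi(w)$ with non-negligible advantage.

Take a polynomial-size circuit that computes $\psi(w)$ and $h(w)$. Introduce one variable per wire, express each gate by clauses, and form the system (4). Add an equation $x_j=\pm1$ for each output wire of $\psi$, fixing it to its value in $\psi(w)$. Since $\psi$ is injective, this system has exactly one solution $x(w)$.

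Apply Lemma 2. The environment $M_n$ does not depend on $w$. The reward $R_{x(w)}$ is computable in polynomial time from $w$, and is the only bounded reward compatible with its policy. That policy's logits are computable in polynomial time from $\psi(w)$ alone. Let $(s^*,a^*)$ be the coordinate belonging to the wire that carries $h(w)$. Then $R_{x(w)}(s^*,a^*)=h(w)$, so a successful learner would predict $h(w)$ from $\psi(w)$. ∎

We can now justify the remarks after Theorem 4. By (3), the two possible values of the hidden bit give opposite strict preferences between *now* and *later* at time $1$, with margin $\gamma f|\kappa|/2$. Also, the logits in these instances come from a fixed finite set, and each state is initial with probability $1/|\mathcal S|$. By Chernoff's bound, $O(|\mathcal S|\log|\mathcal S|)$ episodes therefore determine $L$, and hence $R$, with high probability.

**Proof of Theorem 5.** Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\eta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\eta$ of the clauses (Feige 1998).

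*The Boltzmann-naïve model.* Apply Lemma 2 to $\Sigma_\varphi$, and let $\pi$ be the resulting policy. The number $N$ of states is at most a constant times the number of clauses. From any bounded reward $\hat R$, with policy $\hat\pi$, we read a vector $x$ as in Lemma 2. We then declare variable $i$ true if $x_i>0$.

The *block* of a clause $C$ consists of the test for $C$, the tests $|x_i|=1$ and $V_1(o_i^1)=-f$ for its three variables, and all states reachable from these tests. Each state lies in at most five blocks, and there are finitely many blocks up to isomorphism. On a block, $\hat\pi$ is a continuous function of the rewards in that block alone.

If $\hat\pi=\pi$ on the block, then the proof of Lemma 2 shows that the corresponding equations of (4) hold. In particular, some literal of $C$ is positive. The bounded rewards on the block for which no literal is positive form a compact set. Hence there is a constant $\delta>0$ such that our assignment satisfies $C$ whenever

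$$\|\hat\pi(s)-\pi(s)\|_1<\delta\quad\text{at every state }s\text{ of its block}.$$

Now suppose that the episode distributions of $\pi$ and $\hat\pi$ are within distance $\epsilon$. Let $\nu(s)$ and $\hat\nu(s)$ be the probabilities of visiting $s$. An episode visits each layer at most once. So, within each layer,

$$\sum_{s,a}|\nu(s)\pi(a\mid s)-\hat\nu(s)\hat\pi(a\mid s)|\le2\epsilon,\qquad\sum_s|\nu(s)-\hat\nu(s)|\le2\epsilon .$$

Summing over layers gives

$$\sum_s\nu(s)\,\|\pi(s)-\hat\pi(s)\|_1\le4(m+1)\epsilon .$$

Since $\nu(s)\ge1/N$, at most $4(m+1)\epsilon N/\delta$ states have error at least $\delta$. At most five times as many clauses are violated. For a small enough constant $\epsilon$, this is less than a fraction $\eta$ of the clauses.

If $\varphi$ is satisfiable, then $\pi$ is a valid input, and an algorithm as in the theorem yields such an assignment with probability at least $2/3$. In the other case, no such assignment exists. We can check the assignment directly, so NP = RP.

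*The soft naïve model.* Use the same tracks and gates, again with rewards in $[-1,0]$. Pins force the same rewards as before, because an action and its twin have the same continuation. The values of tracks change only by known constants. We can therefore adjust the logit gaps so that they again force $y(o_i)=-1$ and (2). Tests still impose arbitrary linear equations on the values in layer $1$.

The two expressions in (3) also change only by constants. Thus $V_1(g_i)=\chi(x_i)$, where $\chi$ is a positive multiple of the log-sum-exp of two affine functions. (The twin of *later* only changes one intercept.) Their slopes differ because $\kappa\ne0$, so $\chi$ is strictly convex.

As $x^-$ ranges over $[-1,-3/4]$, the slope of the chord of $\chi$ from $x^-$ to $1$ covers an interval of positive length. Choose $x^-$ so that this slope is a rational number $a$. Replace each equation $|x_i|=1$ by

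$$\chi(x_i)-ax_i=\chi(1)-a,$$

whose solutions are exactly $x^-$ and $1$.

Three negative literals now sum to at most $-9/4$. If one literal is positive, the sum is at least $-5/4$. The clause equations therefore keep their meaning. The logits come from a fixed finite set of reals, each computable to any precision in polynomial time. The argument with blocks now applies unchanged. ∎

### A.5 Episodes of Unbounded Length

For a state–action pair $x$, let $T(x)$ be the largest expected number of actions in an episode that starts with $x$, and let $T_*=\max_xT(x)$. In an unbounded episodic environment, episode lengths have geometric tails, uniformly over policies (Skalse and Abate 2024, Lemma 2). So $T_*$ is finite, (1) holds, and acting greedily with respect to (1) is optimal.

The next lemma adapts the proof of the classical Eneström–Kakeya theorem on polynomials with monotone coefficients.

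**Lemma 3.** *Let $d$ be non-increasing. Let $Q$ be either $Q^{\mathrm N}$, or $Q^\sigma$ for a stationary policy $\sigma$. Then $\|R\|\le3T_*^2\|Q\|$.*

*Proof.* Put $B=\|Q\|$. From each pair $x$, follow a continuation that attains $Q(x)$: an optimal plan in the first case, and $\sigma$ in the second. Let $x_j$ be the pair visited at step $j$, and let $r_j(x)=\mathbb E\,R(x_j)$. We take $R$ and $T$ to be zero after termination. Then

$$\sum_jd(j)r_j(x)=Q(x)\ge-B,\qquad\sum_jd(j)r_{j+1}(x)\le B .$$

For the second inequality, note that its left side is the value of the continuation when discounting restarts at step $1$. This is at most $\mathbb E\,V_0(s_1)$ in the first case, and equal to $\mathbb E\,Q^\sigma(x_1)$ in the second.

Subtracting the two inequalities gives $R\ge MR-2B$, where

$$M(x,x')=\sum_{j\ge1}\big(d(j-1)-d(j)\big)\Pr(x_j=x'\mid x_0=x).$$

The weights $d(j-1)-d(j)$ are non-negative and sum to at most $1$. Moreover, $\mathbb E\,T(x_j)\le T(x)-1$ for every $j\ge1$. Hence

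$$MT\le T-1\le(1-1/T_*)\,T,$$

and so $M^n\to0$. The same bound gives $R+2BT\ge M(R+2BT)$. Iterating this inequality yields $R\ge-2BT_*$. Finally,

$$R(x)=Q(x)-\sum_{j\ge1}d(j)r_j(x)\le B+2BT_*^2 .\qquad∎$$

**Proof of Theorem 6.** A canonical policy with $Q$-function $Q$ must be the policy $\sigma$ that is uniform on the maximisers of $Q$. By Lemma 3, the square matrix $D_\sigma$ is injective. So $D_\sigma^{-1}Q$ is the unique reward required in the second claim.

For the first claim, define the continuous map $G(R)=Q-(Q^{\mathrm N}_R-R)$. By Schaefer's fixed-point theorem, $G$ has a fixed point if the solutions of $R=\lambda G(R)$, for $0<\lambda\le1$, form a bounded set. Such a solution satisfies

$$R+\lambda(Q^{\mathrm N}_R-R)=\lambda Q .$$

The left side is the naïve $Q$-function of $R$ for the non-increasing discount function $(1,\lambda d(1),\lambda d(2),\dots)$. Lemma 3 gives $\|R\|\le3T_*^2\|Q\|$. So $G$ has a fixed point, and this reward has $Q^{\mathrm N}=Q$. ∎

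**Proof of Theorem 7.** Since $\sum_td(t)$ diverges, we can fix a rational $\lambda\in[1/2,1)$ such that

$$C:=\sum_{t\ge1}d(t)\lambda^{t-1}\ge18 .$$

Put $\Lambda=1/(1-\lambda)$. The ratios $\gamma_t=d(t+1)/d(t)$ are strictly increasing. We can therefore fix rationals $\alpha$ and $\theta>0$ such that the numbers $b_t=\alpha-\theta(\gamma_t-\gamma_0)$ satisfy

$$b_1=1/d(1),\qquad b_t\le-2\Lambda\quad(t\ge2).$$

*Construction.* Let $p$ be a non-negative rational square matrix with row sums at most $1/2$. There is a state $v_i$ for each row, and a state $o$ with one terminating action. At $v_i$ there are two actions.

- *Stay* returns to $v_i$ with probability $\lambda$.
- *Jump* leads to $v_j$ with probability $p_{ij}$, and to $o$ with probability $1/2$.

All remaining probability leads to $s_\top$. The expected number of steps spent among the $v_i$ is at most $\Lambda$. The target is

$$Q(v_i,\textit{stay})=0,\qquad Q(v_i,\textit{jump})=\alpha,\qquad Q(o)=-2\theta .$$

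*Reduction to a fixed-point equation.* Suppose that $\|Q^{\mathrm N}_R-Q\|\le\epsilon$, and put $W_i=V_1(v_i)$. By (1), each of the following equations holds up to an error of $\epsilon$:

$$R(o)=-2\theta,\qquad R(v_i,\textit{stay})=-\lambda W_i,\qquad R(v_i,\textit{jump})=\alpha-(pW)_i-\frac{\gamma_0}2R(o).\tag{5}$$

Credit the reward at $o$ to the jump that precedes it. Then, up to an error of $2\epsilon$, the two actions at $v_i$ at time $t$ earn

$$\textit{stay}:\ -d(t)\lambda W_i,\qquad\textit{jump}:\ d(t)\big(b_t-(pW)_i\big).$$

Let $F_i(W)$ be the best expected total of these error-free earnings, starting from $v_i$ at time $1$. The map $F$ is $\Lambda$-Lipschitz, and $\|W-F(W)\|\le2\epsilon\Lambda$.

Staying forever shows that $F_i(W)\ge-\lambda CW_i$, and hence $W_i\ge-2\epsilon\Lambda$. Therefore $z=W_+$ satisfies

$$\|z-F(z)\|\le\eta:=2\epsilon\Lambda(2+\Lambda).$$

Choose the constant $\epsilon$ so that $\eta\le1/20$. Since $z\ge0$, only a jump at time $1$ can earn a positive amount, and it earns at most $1$. Thus $F(z)\le1$, and $0\le z\le2$.

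For such $z$, staying forever from a time $t\ge2$ earns at least $-2\Lambda d(t)$. Any continuation that starts with a jump at that time earns at most $d(t)b_t\le-2\Lambda d(t)$. So it is optimal to stay from time $2$ onwards. Evaluating the two choices at time $1$ gives

$$F_i(z)=\max\big(-\lambda Cz_i,\ 1-C(pz)_i\big).\tag{6}$$

Taking positive parts, we obtain

$$\big|\,z_i-\big(1-C(pz)_i\big)_+\big|\le\eta\quad\text{for all }i.\tag{7}$$

Equations of this form also describe public goods games on directed networks, for which Papadimitriou and Peng (2021) prove PPAD-hardness. We give a direct reduction below. Fix rationals $p',p''$ with $Cp'\in[2,3]$ and $Cp''\in[8,9]$.

*Part 1.* If $\epsilon=0$, then $z=W$, equation (7) is exact, and (5) determines $R$ from $z$. Conversely, any exact solution $z$ of (7) has entries in $[0,1]$, and satisfies $F(z)=z$ by (6). The reward defined by (5) with $W=z$ then has $V_1(v_i)=z_i$, and so $Q^{\mathrm N}=Q$. Thus the rewards with $Q^{\mathrm N}=Q$ correspond bijectively to the exact solutions of (7).

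Take $n$ disjoint pairs of states, with $p_{ij}=p_{ji}=p'$ within each pair and all other entries zero. Put $c=Cp'>1$. Each pair has exactly three solutions:

$$(1,0),\qquad(0,1),\qquad\Big(\frac1{1+c},\frac1{1+c}\Big).$$

*Part 2.* We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al. 2022, Theorem 2.1). An instance has nodes and gates, and each node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes, subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, then both outputs equal it.

Use one state per node. Decode $z_i\le1/20$ as $0$, decode $z_i\ge1/2$ as $1$, and decode all other values as $\bot$.

For a NOR gate with inputs $u,v$ and output $w$, set $p_{wu}=p_{wv}=p'$. If both inputs are $0$, then (7) gives $z_w\ge1-7/20$. If either is $1$, it gives $z_w\le1/20$.

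For PURIFY we use two kinds of inverter, each a state $w$ whose only non-zero entry is $p_{wu}$.

- A *weak inverter* has $p_{wu}=p'$. By (7), it outputs $1$ if $z_u\le1/8$, and $0$ if $z_u\ge1/2$.
- A *strong inverter* has $p_{wu}=p''$. It outputs $1$ if $z_u\le1/20$, and $0$ if $z_u\ge1/8$.

Apply one inverter of each kind to the input, using two auxiliary states. Both negate an input in $\{0,1\}$, and at least one always has its output in $\{0,1\}$. Following each with a weak inverter gives the two outputs of the gate.

Every row of $p$ sums to at most $9/C\le1/2$, as required. So any reward with $\|Q^{\mathrm N}-Q\|\le\epsilon$ yields a solution of the Pure-Circuit instance.

It remains to check that the decoding is efficient. By (5), the rational number $-R(v_i,\textit{stay})/\lambda$ is within $2\epsilon$ of $W_i$. The positive parts of these numbers satisfy (7) with $\eta$ replaced by $\eta+20\epsilon$, since the rows of $Cp$ sum to at most $9$. The gate analysis used only non-negativity and (7) with error at most $1/20$. Choosing $\epsilon$ so that $\eta+20\epsilon\le1/20$ therefore lets us decode directly from $R$. ∎
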